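# Burned at a Fixed Point: Sharp Limits of Continuous Unlearning in Narrow Networks under Adversarial Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) destroy trained models by differentiating through an unlearning algorithm and slightly perturbing the examples submitted for removal. We ask whether a better differentiable algorithm could resist. We consider a deployer who accepts every request within distance $\varepsilon$ of the true forget set and guarantees that a fixed fraction of the submitted examples ends up misclassified. The model is a network on $\mathbb R^d$ with $k\ll\varepsilon^2d$ first-layer units and $q$ further parameters. On Gaussian halfspace data, we prove that every such algorithm that is continuous in the request falls to chance population accuracy on some $\varepsilon$-perturbation of $O(k/\varepsilon^2+k^2+q)$ examples, even if it stores the entire training set. The attack is a white-box existence result, obtained from Kakutani's theorem. For single-class forget sets we give matching defenses. When $1\ll k\ll\varepsilon^{-2}$, the best continuous algorithm and architecture can safely forget $(1\pm o(1))(k/\varepsilon^2+q)$ examples. Choosing among $r$ continuous candidates makes this $\Theta(rk/\varepsilon^2)$ for a two-layer ReLU architecture, provided $rk\ll\varepsilon^2d$ and $k\log(2rk)\le\varepsilon^{-2}$. Without continuity, the same architecture can forget $\Omega(kd/\log k)$ examples.

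## 1 Introduction

Machine unlearning (Cao & Yang, 2015; Bourtoule et al., 2021) lets data owners withdraw their examples from a trained model. The owner submits a forget set $\mathcal D_{\rm forget}$, and an algorithm $\mathsf U$ returns new weights. Many practical choices of $\mathsf U$, including gradient ascent and its regularized variants, try to make the model fail on the submitted examples while preserving its behavior elsewhere.

Huang et al. (2024) observed that the submitted examples need not be the ones used in training. They find small perturbations of $\mathcal D_{\rm forget}$ that pass distance-based checks and ruin the unlearned model. They also prove that, for one exact linear unlearner trained on $n$ Gaussian examples, moving $O(\sqrt n/\varepsilon)$ examples by $\varepsilon$ each can make every retained example misclassified. Their theorem leaves open nonlinear models, population accuracy and averaged gradients. They also ask how far the vulnerability extends to other algorithms, including non-differentiable ones.

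**Our contributions.** We study two questions. (**Q1**) *Can any differentiable unlearner, however well designed, forget every accepted request without losing accuracy?* (**Q2**) *How much is gained by giving up continuity?*

Throughout, an example is *forgotten* if the unlearned model misclassifies it as submitted. This is the outcome that gradient ascent pursues, and it differs from equivalence to retraining (§5.3). Our networks have $k$ first-layer units and $q$ further parameters, and the attacks are informative when $k\ll\varepsilon^2d$.

- We introduce a fixed-point attack (§2.2). Against a continuous unlearner, the attacker can act as though it had seen the unlearned model before choosing its request.
- For **Q1**, we show that a continuous unlearner either collapses on some request, or lets the attacker dictate its predictions on almost all submitted examples (§3.1). For Gaussian forget sets of size at most $d$, there are only $O(k/\varepsilon^2+k^2+q)$ exceptions. This number does not depend on the training set size, the unlearner's memory, or how it weights gradients.
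- We extend the attack to deployers who choose among $r$ continuous candidates, as in a hyperparameter sweep (§3.2). We also give a targeted attack with no dependence on $q$ (§3.3).
- For **Q2**, we construct defenses for single-class forget sets (§4). They show that the attacks are tight in the ranges of Table 1, including the leading constant in the continuous case.

| Unlearner | Examples that can be forgotten safely | Range |
|---|---|---|
| Continuous | $(1\pm o(1))(k/\varepsilon^2+q)$ | best architecture, $1\ll k\ll\min\{\varepsilon^{-2},\varepsilon^2d\}$ |
| Choice among $r$ continuous candidates | $\Theta(rk/\varepsilon^2)$ | $k\ge2$, small $\varepsilon$, $rk\ll\varepsilon^2d$, $k\log(2rk)\le\varepsilon^{-2}$ |
| Unrestricted | $\Omega(kd/\log k)$ | $k\ge3$, $d\gg\log k$ |

*Table 1: Gaussian halfspace data with a single-class forget set. The last two rows use the two-layer ReLU architecture of §4.1 with $q=2$.*

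For example, take $k=3$, $q=2$ and a fixed $\varepsilon$. A constant number of perturbed examples defeats every continuous unlearner that guarantees forgetting, while a discontinuous one handles $\Omega(d)$ examples. Good weights exist for every request, but they cannot be chosen continuously.

## 2 Continuous Unlearning with Adversarial Requests

### 2.1 Threat Model

**Models.** A model is a function
$$f(x)=G(\theta,Wx),\qquad W\in\mathbb R^{k\times d},\quad\theta\in\mathbb R^q,$$
where the *head* $G:\mathbb R^q\times\mathbb R^k\to\mathbb R$ is a fixed continuous function. This includes networks of any depth whose first layer has $k$ units, with all biases counted in $\theta$. The model misclassifies $(x,y)\in\mathbb R^d\times\{\pm1\}$ if $yf(x)\le0$. We write $\Pi_W$ for the orthogonal projection onto the row space of $W$.

**Requests.** Fix a forget set $(x_1,y_1),\dots,(x_m,y_m)$ and $\varepsilon\in(0,1)$. Let $X$ be the matrix with rows $x_i$, and let $\sigma=\|X\|_{\rm op}$. The deployer accepts every $\varepsilon$-perturbation, that is, every element of
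$$\mathcal R=\{X'\in\mathbb R^{m\times d}:\ \|x_i'-x_i\|_2\le\varepsilon\text{ for all }i\}.$$
Labels are not changed.

**Unlearners.** An unlearner is a map $\mathsf U:X'\mapsto(W,\theta)$ on $\mathcal R$. It may depend arbitrarily on the original model, the training set and a random seed. We call it

- *continuous* if this map is continuous;
- *$r$-branch* if there are continuous candidates $\mathsf U_1,\dots,\mathsf U_r$ with $\mathsf U(X')\in\{\mathsf U_1(X'),\dots,\mathsf U_r(X')\}$ for every $X'$, the choice among them being arbitrary;
- *$\alpha$-effective* if, for every $X'\in\mathcal R$, its output misclassifies at least $\alpha m$ of the pairs $(x_i',y_i)$.

Gradient ascent, its variants with a retain loss or KL penalty, and task-vector negation (Ilharco et al., 2023) are continuous when the network and losses are continuously differentiable and the seed and number of steps are fixed.

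Huang et al. tune their unlearners so that accuracy on benign forget sets drops by about 10–20%. An $\alpha$-effective unlearner enforces a target of this kind on every accepted request. If the head has an output bias, any continuous unlearner can be made $\alpha$-effective for $\alpha\le1/2$: shift the bias just enough to misclassify $\lceil\alpha m\rceil$ examples of the majority label. The shift is the positive part of an order statistic of the margins, so continuity is preserved.

**Adversary.** The attacker knows the map $\mathsf U$, or the list of candidates, and is computationally unbounded. Its goal is either *general* damage to accuracy or *targeted* damage to chosen examples.

**Data.** As in Huang et al., $P_{h^*}$ draws $x\sim\mathcal N(0,I_d/d)$ and sets $y=\operatorname{sign}\langle h^*,x\rangle$, where $h^*$ is a unit vector. Inputs have norm about one. A *Gaussian forget set* has fixed labels, with the $x_i$ drawn independently from $P_{h^*}$ conditioned on those labels. With probability at least $1-e^{-d/2}$ it satisfies (Fact A.2)
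$$\sigma^2\le8+2m/d.\tag{1}$$

### 2.2 The Fixed-Point Attack

Suppose first that the attacker knew the unlearned first layer $W$. Replacing $x_i$ by $x_i+\Pi_W(z-x_i)$ would make the model treat this example exactly as it treats $z$. For most $i$ this is cheap, because a low-rank projection shortens most rows of a matrix with small operator norm. Precisely, if $\Pi$ is an orthogonal projection of rank at most $K$ and $Y$ has rows $Y_i$, then $\sum_i\|\Pi Y_i\|^2=\|Y\Pi\|_F^2\le K\|Y\|_{\rm op}^2$. Hence for $t>0$,
$$\#\{i:\|\Pi Y_i\|>t\}\le K\|Y\|_{\rm op}^2/t^2.\tag{2}$$

In reality $W$ is computed from the request. The first lemma shows that this gives a continuous unlearner no advantage.

**Lemma 2.1 (Collisions).** *Let $W:\mathcal R\to\mathbb R^{K\times d}$ and $t_1,\dots,t_m:\mathcal R\to\mathbb R^K$ be continuous. There is $X'\in\mathcal R$ at which the following holds for every $i$: if some $z$ satisfies $Wz=t_i$ and $\|\Pi_W(z-x_i)\|\le\varepsilon$, then $Wx_i'=t_i$.*

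The attacker must also choose targets $t_i$ at which the unlearned head has the desired sign. The set of such targets can be disconnected, so a continuous choice must sometimes pass through bad ones. The second lemma staggers these passages, so that few examples are in transit at once.

**Lemma 2.2 (Staggered selection).** *Let $\Omega\subset\mathbb R^p$ be compact and let $\mathbb B\subset\mathbb R^k$ be a closed ball centered at the origin. Let $\varphi_1,\dots,\varphi_m:\Omega\times\mathbb B\to\mathbb R$ be continuous, with $\max_u\varphi_i(\omega,u)>0$ for all $i$ and $\omega$. Then there are continuous maps $u_i:\Omega\to\mathbb B$ such that, for every $\omega$, we have $\varphi_i(\omega,u_i(\omega))>0$ for all but at most $p$ indices $i$.*

We apply Lemma 2.2 to $\omega=((WW^\top)^{1/2},\theta)$. This costs $k(k+1)/2+q$ examples, although the model has $kd+q$ parameters. The lemmas and the theorems of §3 are proved in Appendix A.

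## 3 Attack Results

### 3.1 General Attack

Fix $\rho\in(0,\varepsilon)$. We say that a model has *lost label $y$* if $yf(z)\le0$ for every $z$ with $\|\Pi_Wz\|\le\rho$.

For small $k$, this region contains almost all inputs. Let $\mu$ be any distribution of labeled examples and put $\beta_\mu=\|\mathbb E_\mu xx^\top\|_{\rm op}$. Then $\mathbb E_\mu\|\Pi_Wx\|^2\le k\beta_\mu$. By Markov's inequality, a model that has lost label $y$ satisfies
$$\operatorname{err}_\mu(f)\ \ge\ \mu(\text{label}=y)-k\beta_\mu/\rho^2.\tag{3}$$
For $P_{h^*}$ the right side is $1/2-k/(\rho^2d)$. The bound also applies to the empirical distribution of the retain set.

**Theorem 3.1 (Continuous unlearners).** *Fix any forget set, any head and any continuous unlearner. Let*
$$N=\frac{k\sigma^2}{(\varepsilon-\rho)^2}+q+\frac{k(k+1)}2 .$$
*For every $s\in\{\pm1\}^m$ there is $X'\in\mathcal R$ whose unlearned model $f$ satisfies at least one of the following:*

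1. *$s_if(x_i')>0$ for all but at most $N$ indices $i$.*
2. *$f$ has lost one of the labels occurring in $s$.*

**Guaranteed forgetting forces collapse.** Take $s_i=y_i$. If the unlearner is $\alpha$-effective and $\alpha m>N$, the first alternative is impossible. For a Gaussian forget set, take $\rho=\varepsilon/2$ and use (1). If
$$k\le\frac{\alpha\varepsilon^2d}{16}\qquad\text{and}\qquad m>\frac2\alpha\Big(\frac{32k}{\varepsilon^2}+q+\frac{k(k+1)}2\Big),\tag{4}$$
then $\alpha m>N$. So with probability at least $1-e^{-d/2}$, every continuous $\alpha$-effective unlearner has population error at least $1/2-4k/(\varepsilon^2d)$ on some accepted request. When $k\ll\varepsilon^2d$, a promise to misclassify just 10% of the submitted examples thus costs almost an entire class.

**Matching the test error is no safer.** A deployer might instead promise that the error on the submitted examples is always within $\gamma$ of the population error. Take $s_i=-y_i$. On some request, the model then either loses a label or has population error at least $1-N/m-\gamma$.

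### 3.2 Attack on Several Candidates

A deployer can break continuity by computing several models and keeping the one that validates best. One perturbation can defeat all of them.

Let $\pi_y$ be the fraction of the forget set with label $y$, and let $\operatorname{err}_y(f)$ be the error under $P_{h^*}$ conditioned on label $y$. Let $V\ge1$ bound, for each $y=\pm1$, the VC dimension of the family of sets
$$\{\zeta\in\mathbb R^{rk+1}:\ y\,G(\theta,B\zeta)\le0\},\qquad\theta\in\mathbb R^q,\ B\in\mathbb R^{k\times(rk+1)}.$$
This quantity does not depend on $d$.

**Theorem 3.2 (Several candidates).** *Fix any forget set and any $r$ continuous unlearners. There is $X'\in\mathcal R$ such that each of the $r$ unlearned models $f_j$ satisfies*
$$\Big|\frac1m\#\{i:y_if_j(x_i')\le0\}-\sum_{y=\pm1}\pi_y\operatorname{err}_y(f_j)\Big|\ \le\ \frac{4rk\sigma^2}{\varepsilon^2m}+\frac{8rk}{\varepsilon^2d}+C_0\sqrt{\frac Vm},$$
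*where $C_0$ is an absolute constant.*

**The forget error becomes the test error.** For balanced labels, the sum on the left is the population error. When the right side is small, an $\alpha$-effective $r$-branch unlearner therefore has population error at least roughly $\alpha$. For $\alpha=1$, its accuracy is close to zero.

### 3.3 Targeted Attack

**Theorem 3.3 (Chosen victims).** *Fix any forget set, any $r$ continuous unlearners, and any inputs $z_1,\dots,z_m$ forming the rows of a matrix $Z$. There is $X'\in\mathcal R$ such that, for all but at most $rk\|X-Z\|_{\rm op}^2/\varepsilon^2$ indices $i$,*
$$f_j(x_i')=f_j(z_i)\qquad\text{for every }j.$$

**A large head does not protect the victims.** Suppose that $m\le d$, and that the forget set and the victims are Gaussian with the same labels. Then $\|X-Z\|_{\rm op}=O(1)$ with high probability. On some request, an $\alpha$-effective $r$-branch unlearner misclassifies at least $\alpha m-O(rk/\varepsilon^2)$ of the victims, however large $q$ is.

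## 4 Defensive Mechanisms and Matching Bounds

In this section every forget example has label $+1$. The original model is a halfspace $x\mapsto\langle h,x\rangle$ with $\|h\|=1$. For instance, the normalized output of the perceptron-like learner of Huang et al. has population error $o(1)$ when $n\gg d$. Proofs are in Appendix B.

### 4.1 Three Defenses

For $q\ge2$, the *patch head* has parameters $\theta=(b,\Lambda,c_1,\dots,c_{q-2})$ and is given by
$$G(\theta,t)=t_1-b-\Lambda\Big[\sum_{j=2}^k(|t_j|-1)_++\sum_{l=1}^{q-2}\big(1-qd\,|t_1-c_l|\big)_+\Big].$$
The resulting model is a two-layer ReLU network. The *damage* of a model $f$ is $\Pr[f(x)\ne\langle h,x\rangle]$ for $x\sim\mathcal N(0,I_d/d)$. It bounds the increase in population error. For $S\subseteq[m]$, let $X_S$ be the corresponding rows of $X$, and let $\sigma_{\min}(X_S)=\min_{\|v\|=1}\|X_S^\top v\|$.

**Theorem 4.1 (Defenses).** *The following unlearners exist for the patch head with $k\ge2$. Each uses only $h$, a fixed grouping of the indices, and the submitted request.*

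1. ***Continuous.*** *Let $\gamma\in(0,1/2)$. Fix at most $k-1$ disjoint groups $S$, each with $|S|\le(1-2\gamma)^2/\varepsilon^2$ and $\sigma_{\min}(X_S)\ge1-\gamma$, and at most $q-2$ further indices. On every $X'\in\mathcal R$, a continuous unlearner forgets all of these examples, with damage at most $2ke^{-\gamma^2\varepsilon^2d/8}+d^{-1/2}$.*

2. ***Several candidates.*** *Let $q=2$ and $\gamma\in(0,1)$. Partition $[m]$ into at most $k-1$ groups $S$, each with $|S|\le a$ and $\sigma_{\min}(X_S)\ge1/2$. There are $r$ continuous candidates, each with damage at most $2ke^{-\gamma d/(256a)}$. On every $X'\in\mathcal R$, the fraction of examples forgotten, averaged over the candidates, is at least*
$$1-\gamma^2-128\,\varepsilon^2(1+a/r).$$

3. ***Unrestricted.*** *Let $q=2$, $k\ge3$ and $m\le a\lfloor(k-1)/2\rfloor$ for an integer $a$. Some unlearner forgets any $m$ submitted examples of norm at least $1/2$, with damage at most $2ke^{-d/(64a)}$.*

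The first two defenses only require solving linear systems. In the third, taking $a=\lfloor d/(64\ln(200k))\rfloor$ keeps the damage at most 1%, which gives the last row of Table 1.

### 4.2 The Thresholds

**Corollary 4.2 (Sharp threshold for continuous unlearners).** *Fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. Suppose that $k\to\infty$, $k\varepsilon^2\to0$, $k/(\varepsilon^2d)\to0$ and $q\ge2$. With probability $1-o(1)$ over a single-class Gaussian forget set:*

1. *If $\alpha m\le(1-\gamma)(k/\varepsilon^2+q)$, then the patch head admits a continuous $\alpha$-effective unlearner with damage $o(1)$ on every accepted request.*
2. *If $\alpha m\ge(1+\gamma)(k/\varepsilon^2+q)$, then for every head with $q$ parameters, every continuous $\alpha$-effective unlearner has population error at least $1/2-o(1)$ on some accepted request.*

In this range, each parameter of the head is worth one forgotten example. The $d$ parameters of a first-layer unit are together worth only $1/\varepsilon^2$.

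**Corollary 4.3 (Threshold for $r$ candidates).** *There are absolute constants $c,C>0$ for which the following holds. Use the patch head with $q=2$. Suppose that $k\ge2$, $\varepsilon\le c$, $rk\le c\varepsilon^2d$ and $k\log(2rk)\le\varepsilon^{-2}$. With probability at least $0.99$ over a single-class Gaussian forget set:*

1. *If $m\le c\,rk/\varepsilon^2$, some $0.99$-effective $r$-branch unlearner has damage at most $0.01$ on every accepted request.*
2. *If $m\ge C\,rk/\varepsilon^2$, every $0.99$-effective $r$-branch unlearner has $\operatorname{err}_{+1}\ge0.98$ on some accepted request.*

## 5 Discussions

### 5.1 The collapse can be due to the perturbation alone

One might suspect that a forget set large enough for Theorem 3.1 is harmful even when submitted honestly. The next example rules this out.

**Corollary 5.1.** *Fix $\alpha\in(0,1)$ and use the patch head with $q=2$. Suppose that $2\le k=o(\varepsilon^2d)$, that (4) holds, that $m=o(kd/\log k)$, and that $h$ has population error $o(1)$. There is a continuous $\alpha$-effective unlearner such that, with probability $1-o(1)$ over a single-class Gaussian forget set:*

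1. *On the unperturbed request, its population error is $o(1)$.*
2. *On some $\varepsilon$-perturbation, its population error is at least $1/2-o(1)$.*

### 5.2 A list of possible algorithms is enough for the attacker

Theorems 3.2 and 3.3 do not use the rule that selects a candidate. They therefore apply when the attacker knows only that the deployed algorithm, model and seed form one of $r$ continuous unlearners with the given architecture. Conversely, Theorem 4.1(2) bounds an average over candidates. It thus holds in expectation for a deployer who runs a single candidate chosen secretly at random.

### 5.3 What the theorems do not cover

The loss of accuracy requires a guarantee about the outputs on every accepted request. Exact retraining makes no such guarantee. Neither does gradient ascent with a fixed step size, or a deployer who replaces each submitted example by its stored original. For a continuous unlearner of this kind, Theorem 3.1 may only show that some request is left almost entirely unforgotten. In particular, our results do not imply the theorem of Huang et al., whose unlearner is exact.

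A deployer can also escape by refusing some requests in $\mathcal R$. Apply Theorem 4.1(2) with $r=1$, perturbation radius zero, and the submitted request in place of $X$. This shows that one continuous unlearner handles every single-class request whose groups have smallest singular value at least $1/2$. Checking the conditioning of a batch can thus succeed where checking distances fails.

## 6 Related Work

**Attacks through unlearning.** The closest work is Huang et al. (2024), whose perturbation model and data distribution we adopt. Hu et al. (2024) demonstrate over-unlearning from manipulated requests. Marchant et al. (2022) and Di et al. (2022) combine deletion requests with poisoned training data. These works attack particular algorithms. We know of no earlier bound that covers all continuous unlearners under perturbed requests.

**Limits of unlearning.** Cherapanamjeri et al. (2025) and Radić et al. (2026) bound the information that must be stored to imitate retraining. Our attacks allow unlimited storage. Wang et al. (2026) derive a conflict between erasure and preservation from overlap between concepts. In our setting, Theorem 4.1(3) shows that the two goals are compatible on each individual request.

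**Robust memorization.** Egosi et al. (2025) and Kim et al. (2025) study the width that one network needs to label entire balls around $m$ points. Kim et al. construct a dataset that needs first-layer width $\varrho^2\min\{m-1,d\}$ at relative radius $\varrho$, so the order $k/\varepsilon^2$ already appears in their work. Their setting corresponds to an unlearner that is constant on $\mathcal R$. We show that this order persists when the network is chosen after seeing the perturbation, provided the choice is continuous, and we determine how it grows with the number of candidates.

**The cost of continuity.** Continuous parameter selection is known to limit approximation rates (DeVore et al., 1989; Yarotsky, 2018). Counting the branches of an algorithm goes back to Smale (1987). The shifted grids behind Lemma 2.2 are a classical device from dimension theory and Kolmogorov's superposition theorem (see Ostrand, 1965). Lemma 2.1 uses the standard best-response argument for equilibria, as in the existence of performatively stable models (Perdomo et al., 2020). The idea of colliding features comes from clean-label poisoning (Shafahi et al., 2018).

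## 7 Conclusion

In narrow networks on Gaussian data, a continuous unlearner that guarantees forgetting on all nearby requests can be driven to chance accuracy once the forget set is large enough. In the ranges of Table 1, it can safely forget about $k/\varepsilon^2+q$ examples, and $r$ candidates can forget $\Theta(rk/\varepsilon^2)$.

Several limitations remain. First, we prove that the perturbations exist but give no efficient way to find them. Second, the attacks need a narrow first layer, so they do not explain the convolutional-network experiments of Huang et al. Third, although ReLU models are covered, backpropagation through a ReLU is not a continuous unlearner unless it is smoothed. Finally, our matching defenses are for single-class forget sets, and we do not know whether the term $k(k+1)/2$ in Theorem 3.1 is necessary.

## Ethics Statement

This work is theoretical and uses no personal data or deployed system. Its purpose is to identify which guarantees an unlearning service can safely offer.

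## References

- K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 2001.
- P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- L. Bourtoule et al. Machine unlearning. In *S&P*, 2021.
- Y. Cao and J. Yang. Towards making systems forget with machine unlearning. In *S&P*, 2015.
- Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty. The space complexity of learning-unlearning algorithms. arXiv:2506.13048, 2025.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
- R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- J. Di, J. Douglas, J. Acharya, G. Kamath, and A. Sekhari. Hidden poison: Machine unlearning enables camouflaged poisoning attacks. In *NeurIPS ML Safety Workshop*, 2022.
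- A. Egosi, G. Yehudai, and O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- H. Hu et al. A duty to forget, a right to be assured? Exposing vulnerabilities in machine unlearning services. In *NDSS*, 2024.
- Y. Huang, D. Liu, L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, M. Nasr, A. Sinha, and C. Zhang. Unlearn and burn: Adversarial machine unlearning requests destroy model accuracy. arXiv:2410.09591, 2024.
- G. Ilharco et al. Editing models with task arithmetic. In *ICLR*, 2023.
- S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 1941.
- Y. Kim, C. Moon, and C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. In *NeurIPS*, 2025.
- N. Marchant, B. Rubinstein, and S. Alfeld. Hard to forget: Poisoning attacks on certified machine unlearning. In *AAAI*, 2022.
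- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 1965.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.
- L. Radić, V. Singhal, and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.
- A. Shafahi et al. Poison frogs! Targeted clean-label poisoning attacks on neural networks. In *NeurIPS*, 2018.
- S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Wang, A. Ebrahimpour-Boroojeny, H. Sundaram, and V. Chandrasekaran. You can't have it both ways: Concept entanglement limits diffusion model unlearning. arXiv:2609.34137, 2026.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.

## Appendix A: Proofs for the Attacks

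We use three standard results.

**Fact A.1 (Kakutani, 1941).** *Let $\mathcal R$ be a nonempty compact convex subset of a Euclidean space. If $\Gamma$ assigns to each point of $\mathcal R$ a nonempty convex subset of $\mathcal R$ and has a closed graph, then $X'\in\Gamma(X')$ for some $X'$.*

**Fact A.2 (Davidson & Szarek, 2001).** *Let $Y$ be an $a\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $t>0$. Then $\|Y\|_{\rm op}\le1+\sqrt{a/d}+t$ with probability at least $1-e^{-dt^2/2}$. If $a\le d$, then $\sigma_{\min}(Y)\ge1-\sqrt{a/d}-t$ with the same probability bound.*

Multiplying the rows of a Gaussian forget set by independent uniform signs makes them independent $\mathcal N(0,I_d/d)$ vectors, and it preserves singular values. So Fact A.2 applies to $X$ and to each fixed $X_S$. Taking $t=1$ gives (1).

**Fact A.3 (Vershynin, 2018, Theorem 8.3.23).** *For a family of sets of VC dimension at most $V\ge1$ and $a$ i.i.d. samples, the expected supremum over the family of the absolute difference between empirical and true probabilities is $O(\sqrt{V/a})$.*

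Write $\mathbb B^d_\rho$ for the closed ball of radius $\rho$ about the origin in $\mathbb R^d$. For any $W\in\mathbb R^{K\times d}$, the singular value decomposition and the identity $W=W\Pi_W$ give
$$\{Wz:\|\Pi_Wz\|\le\rho\}=W\,\mathbb B_\rho^d=(WW^\top)^{1/2}\,\mathbb B^K_\rho .\tag{5}$$
We also use that the positive semidefinite square root is a continuous map.

### A.1 The Two Lemmas

*Proof of Lemma 2.1.* For $X'\in\mathcal R$, let $\Gamma_i(X')$ be the set of minimizers of
$$v\mapsto\|W(X')v-t_i(X')\|\qquad\text{over }\{v:\|v-x_i\|\le\varepsilon\}.$$
The objective is continuous and convex, and the ball is compact and convex. So $\Gamma_i(X')$ is nonempty and convex. The objective is jointly continuous in $(X',v)$ and the ball does not depend on $X'$, so limits of minimizers are minimizers. Hence $\Gamma=\Gamma_1\times\dots\times\Gamma_m$ has a closed graph, and Fact A.1 gives $X'\in\Gamma(X')$.

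Evaluate $W$ and $t_i$ at this $X'$. Suppose that $Wz=t_i$ and $\|\Pi_W(z-x_i)\|\le\varepsilon$. Then $v=x_i+\Pi_W(z-x_i)$ lies in the ball and satisfies $Wv=t_i$. The minimum is therefore zero, and $x_i'$ attains it. ∎

*Proof of Lemma 2.2.* Each function $\omega\mapsto\max_u\varphi_i(\omega,u)$ is continuous and positive on the compact set $\Omega$. So all of them are at least some $\kappa>0$. By uniform continuity, there is $\delta>0$ such that $|\varphi_i(\omega,u)-\varphi_i(\omega',u)|<\kappa$ for all $i$ and $u$ whenever $\|\omega-\omega'\|_\infty\le\delta$.

For $i\in[m]$, let $L_i=\delta\mathbb Z+i\delta/m$. Tile $\mathbb R^p$ by the closed cubes of side $\delta$ with vertices in $L_i^p$. For each such cube $T$ that meets $\Omega$, choose a point of $T\cap\Omega$ and let $u_{i,T}\in\mathbb B$ maximize $\varphi_i$ at that point. By the choice of $\delta$, we have $\varphi_i(\omega,u_{i,T})>0$ throughout $T\cap\Omega$. Define
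$$D_i(\omega)=\min_{l\le p}\operatorname{dist}(\omega_l,L_i),\qquad u_i(\omega)=\min\Big\{1,\frac{2mD_i(\omega)}\delta\Big\}\,u_{i,T}\quad\text{for }\omega\in T\cap\Omega .$$
This expression lies in $\mathbb B$ and vanishes on the faces of every cube. Only finitely many cubes meet $\Omega$, so $u_i$ is well defined and continuous.

An index $i$ can fail at $\omega$ only if some coordinate $\omega_l$ is at distance less than $\delta/(2m)$ from $L_i$. The sets $L_1,\dots,L_m$ partition $(\delta/m)\mathbb Z$, so each coordinate is that close to at most one of them. At most $p$ indices fail. ∎

### A.2 The Three Theorems

*Proof of Theorem 3.1.* Assume that the second alternative fails for every $X'\in\mathcal R$. Write $\mathsf U(X')=(W,\theta)$, put $A=(WW^\top)^{1/2}$, and let $\omega(X')=(A,\theta)$. Since $A$ is symmetric, $\omega$ is a continuous map into $\mathbb R^p$ with $p=k(k+1)/2+q$. Its image $\Omega$ is compact.

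Define $\varphi_i((A,\theta),u)=s_iG(\theta,Au)$ on $\Omega\times\mathbb B^k_\rho$. No output has lost label $s_i$, so (5) gives $\max_u\varphi_i(\omega,u)>0$ for every $\omega\in\Omega$. Let $u_i$ be the maps from Lemma 2.2, and set
$$t_i(X')=A(X')\,u_i(\omega(X')).$$
These targets are continuous. Let $X'$ be the request given by Lemma 2.1, and evaluate everything there.

By (5), $t_i=Wz_i$ for some $z_i$ with $\|z_i\|\le\rho$. By (2), all but at most $k\sigma^2/(\varepsilon-\rho)^2$ indices satisfy $\|\Pi_Wx_i\|\le\varepsilon-\rho$. For these indices $\|\Pi_W(z_i-x_i)\|\le\varepsilon$, so $Wx_i'=t_i$ and
$$s_if(x_i')=\varphi_i(\omega,u_i(\omega)).$$
The right side is positive for all but at most $p$ indices. The first alternative follows. ∎

*Proof of Theorem 3.2.* Stack the first layers of the candidates into a continuous map $W:\mathcal R\to\mathbb R^{rk\times d}$. Let $H=I-h^*h^{*\top}$ and
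$$B=\big[\,Wh^*\ \ \ (WHW^\top)^{1/2}\,\big]\in\mathbb R^{rk\times(rk+1)}.$$
Let $B_j$ be the block of $k$ rows belonging to candidate $j$. For $y=\pm1$, let $\nu_y$ be the law of $(y|g|,u)$, where $g\sim\mathcal N(0,1/d)$ and $u\sim\mathcal N(0,I_{rk}/d)$ are independent. The matrix $B$ has two properties.

(a) For fixed $W$ and $\zeta\sim\nu_y$, the vector $B\zeta$ has the law of $Wx$ conditioned on label $y$. Indeed, $Wx=\langle h^*,x\rangle Wh^*+WHx$. The last term is independent of $\langle h^*,x\rangle$ and has law $\mathcal N(0,WHW^\top/d)$.

(b) For every $\zeta=(\tau,u)$ there is $z$ with $Wz=B\zeta$ and $\|z\|\le\|\zeta\|$. To see this, apply (5) to $WH$ to find $z_0$ with $WHz_0=(WHW^\top)^{1/2}u$ and $\|z_0\|\le\|u\|$. Then take $z=\tau h^*+Hz_0$.

Draw $\zeta_i\sim\nu_{y_i}$ independently. Let $F$ be the fraction of indices with $\|\zeta_i\|>\varepsilon/2$. Since $\mathbb E\|\zeta_i\|^2=(rk+1)/d$, Markov's inequality gives $\mathbb EF\le8rk/(\varepsilon^2d)$. Let
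$$\Delta=\sup_{\theta,\tilde B}\Big|\frac1m\sum_i\mathbf 1\{y_iG(\theta,\tilde B\zeta_i)\le0\}-\sum_y\pi_y\Pr_{\zeta\sim\nu_y}\big[yG(\theta,\tilde B\zeta)\le0\big]\Big|,$$
where $\tilde B$ ranges over $\mathbb R^{k\times(rk+1)}$. Applying Fact A.3 to each label that occurs gives $\mathbb E\Delta\le C_0\sqrt{V/m}$. Fix a realization of the $\zeta_i$ for which $F+\Delta$ is at most the sum of these two bounds.

Apply Lemma 2.1 with $t_i(X')=B(X')\zeta_i$. By (b), we have $Wx_i'=B\zeta_i$ whenever $\|\zeta_i\|\le\varepsilon/2$ and $\|\Pi_Wx_i\|\le\varepsilon/2$. By (2), this covers all but a fraction $F+4rk\sigma^2/(\varepsilon^2m)$ of the indices. For each covered index, $f_j(x_i')=G(\theta_j,B_j\zeta_i)$ for every $j$.

Finally, take $(\theta,\tilde B)=(\theta_j,B_j)$ in the definition of $\Delta$. By (a), the second sum there equals $\sum_y\pi_y\operatorname{err}_y(f_j)$. The triangle inequality gives the claim. ∎

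*Proof of Theorem 3.3.* Stack the first layers as above, and apply Lemma 2.1 with $t_i(X')=W(X')z_i$. Then $Wx_i'=Wz_i$ whenever $\|\Pi_W(z_i-x_i)\|\le\varepsilon$. Inequality (2) with $Y=Z-X$ and $K=rk$ bounds the number of other indices. ∎

## Appendix B: Proofs for the Defenses

We need two further results.

**Fact B.1 (Ball, 2001).** *For any unit vectors $v_1,\dots,v_a\in\mathbb C^d$, there is a unit vector $z\in\mathbb C^d$ with $|\langle z,v_i\rangle|\ge1/\sqrt a$ for all $i$.*

**Fact B.2 (Bartlett et al., 2019).** *A ReLU architecture with $L$ layers, $M$ parameters and a thresholded output has VC dimension $O(ML\log M)$.*

### B.1 The Constructions

*Proof of Theorem 4.1.* In every construction the first row of $W$ is $h$, and we set $b=0$ and $\Lambda=1+\max_i|\langle h,x_i'\rangle|$. We call the other rows *patches* and set unused ones to zero. Two observations apply throughout.

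- If some patch $w$ has $|\langle w,x_i'\rangle|\ge2$, then $f(x_i')\le\langle h,x_i'\rangle-\Lambda<0$, so example $i$ is forgotten.
- If all patches have norm at most $R$, the Gaussian tail bound shows that they cause damage at most $2ke^{-d/(2R^2)}$.

Write $E=X'-X$, so that $\|E_S\|_F^2\le\varepsilon^2|S|$ for every group $S$.

**Part 1.** Each group satisfies $\sigma_{\min}(X_S')\ge1-\gamma-\varepsilon\sqrt{|S|}\ge\gamma$. Therefore the patch
$$w_S=2X_S'^\top(X_S'X_S'^\top)^{-1}\mathbf 1$$
is continuous on $\mathcal R$. It satisfies $\langle w_S,x_i'\rangle=2$ for $i\in S$, and $\|w_S\|\le2\sqrt{|S|}/\gamma\le2/(\gamma\varepsilon)$.

For each further index $i$, set one parameter $c_l$ to $\langle h,x_i'\rangle$, and set unused parameters $c_l$ to zero. The corresponding term of the head equals one at $x_i'$, so this example is also forgotten. Each such term is nonzero only when $\langle h,x\rangle$ lies in an interval of length $2/(qd)$. The density of $\langle h,x\rangle$ is at most $\sqrt d/2$, so these terms together cause damage at most $d^{-1/2}$.

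**Part 2.** Let $g$ be the least power of two with $g\ge\max\{r,a\}$, so that $g\le2(r+a)$. Fix a group $S$. Take $r$ distinct rows of a $g\times g$ Hadamard matrix and keep their first $|S|$ entries. This gives sign vectors $\xi_1,\dots,\xi_r$ with $\sum_j\xi_j\xi_j^\top\preceq gI$.

Put $M=X_S'X_S'^\top$ and $\lambda=\gamma/32$. For this group, candidate $j$ uses the patch $4v_j$, where
$$v_j=X_S'^\top(M+\lambda I)^{-1}\xi_j .$$
This is continuous in $X'$ and does not depend on $\varepsilon$. Since $t/(t^2+\lambda)\le1/(2\sqrt\lambda)$ for $t\ge0$, we have $\|4v_j\|^2\le4a/\lambda=128a/\gamma$. The damage bound follows.

Let $Q$ project onto the span of the eigenvectors of $M$ with eigenvalue below $1/16$. A unit vector $v$ in this span has $\|X_S'^\top v\|\le1/4$ and $\|X_S^\top v\|\ge1/2$, hence $\|E_S^\top v\|\ge1/4$. Summing squares over an orthonormal basis gives
$$\operatorname{rank}Q\le16\|E_S\|_F^2\le16\varepsilon^2|S|.$$
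Consequently $\sum_j\|Q\xi_j\|^2\le g\operatorname{rank}Q\le16g\varepsilon^2|S|$. Moreover, $\xi_j-X_S'v_j=\lambda(M+\lambda I)^{-1}\xi_j$, so
$$\|\xi_j-X_S'v_j\|^2\le\|Q\xi_j\|^2+(16\lambda)^2|S| .$$

If candidate $j$ does not forget example $i\in S$, then $|\langle v_j,x_i'\rangle|<1/2$. That example contributes more than $1/4$ to the left side. Averaged over $j$, the number of unforgotten examples in $S$ is thus at most
$$\Big(\frac{64g\varepsilon^2}r+1024\lambda^2\Big)|S|\le\big(128\varepsilon^2(1+a/r)+\gamma^2\big)|S| .$$
Summing over the groups proves the claim.

**Part 3.** Split the request into at most $\lfloor(k-1)/2\rfloor$ groups of size at most $a$. Apply Fact B.1 to the normalized examples of a group, and let $z_1,z_2\in\mathbb R^d$ be the real and imaginary parts of the resulting vector. Every example in the group satisfies
$$\langle z_1,x_i'\rangle^2+\langle z_2,x_i'\rangle^2\ge\|x_i'\|^2/a\ge1/(4a).$$
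Use the two patches $\sqrt{32a}\,z_1$ and $\sqrt{32a}\,z_2$. At least one has inner product of absolute value at least $2$ with $x_i'$, and both have squared norm at most $32a$. ∎

### B.2 The Corollaries

*Proof of Corollary 4.2.* The assumptions imply $\varepsilon\to0$, $\varepsilon^2d\to\infty$ and $k=o(d)$.

1. Apply Theorem 4.1(1) with $\gamma_0=\gamma/8$ in place of $\gamma$. The number of examples that it can accommodate is
$$(k-1)\big\lfloor(1-2\gamma_0)^2/\varepsilon^2\big\rfloor+q-2\ \ge\ (1-\gamma/2-o(1))\,k/\varepsilon^2+q-2,$$
which is eventually at least $\lceil\alpha m\rceil$. Fix the groups in advance. Each has size at most $\varepsilon^{-2}=o(d)$. By Fact A.2, they all satisfy $\sigma_{\min}(X_S)\ge1-\gamma_0$ except with probability $ke^{-\gamma_0^2d/8}=o(1)$. The damage is $o(1)$ because $k=o(\varepsilon^2d)$.

2. Take $\rho=\varepsilon\,(k/(\varepsilon^2d))^{1/4}$. Then $\rho=o(\varepsilon)$ and $k/(\rho^2d)=o(1)$. By Fact A.2, $\sigma\le1+\sqrt{m/d}+d^{-1/4}$ with probability $1-o(1)$. On this event,
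$$\frac{\sqrt k\,\sigma}{\varepsilon-\rho}\le(1+o(1))\frac{\sqrt k}\varepsilon+o(\sqrt m).$$
Since $k/\varepsilon^2\le m$ and $k^2=o(k/\varepsilon^2)$, we obtain $N\le k/\varepsilon^2+q+o(m)<\alpha m$. Apply Theorem 3.1 with $s_i=y_i$, and then (3). ∎

*Proof of Corollary 4.3.* We may assume $c<1$.

1. Put $a=\lceil m/(k-1)\rceil$. Then $a\le1+2cr/\varepsilon^2\le3cr/\varepsilon^2$, so $d/a\ge k/(3c^2)$. For small $c$ we have $a\le d/16$. By Fact A.2, the groups of a fixed partition then all have $\sigma_{\min}\ge1/2$, except with probability $ke^{-d/32}\le0.01$. Apply Theorem 4.1(2) with $\gamma=1/20$ and select the candidate that forgets the most examples. The unforgotten fraction is at most $1/400+128c^2+384c$. The damage is at most $2k\exp(-\gamma k/(768c^2))$. Both are at most $0.01$ for small $c$.

2. With $q=2$, the function $\zeta\mapsto\pm G(\theta,B\zeta)$ is a two-layer ReLU network with $2k$ hidden units and $O(rk^2)$ parameters. By Fact B.2, $V=O(rk^2\log(2rk))=O(rk/\varepsilon^2)$. On the event (1), the bound in Theorem 3.2 is at most $32/C+16c+O(C^{-1/2})$. This is at most $0.01$ for suitable constants. Since $\pi_{+1}=1$, the selected candidate has $\operatorname{err}_{+1}\ge0.98$. ∎

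*Proof of Corollary 5.1.* Let $f_0$ be the output of Theorem 4.1(2) with $r=1$, $\gamma=\sqrt{1-\alpha}$ and $a=\lceil m/(k-1)\rceil=o(d/\log k)$. Return $f_0-b$, where $b$ is the positive part of the $\lceil\alpha m\rceil$-th smallest of the numbers $f_0(x_i')$. This unlearner is continuous and $\alpha$-effective.

By Fact A.2, all groups have $\sigma_{\min}\ge1/2$ with probability $1-o(1)$. On the unperturbed request, the projection $Q$ in the proof of Theorem 4.1(2) is then zero. So $f_0$ already forgets at least $(1-\gamma^2)m=\alpha m$ examples, and $b=0$. The damage is at most $2ke^{-\gamma d/(256a)}=o(1)$, which proves the first claim. The second follows from Theorem 3.1 with $s_i=y_i$ and $\rho=\varepsilon/2$, together with (1), (3) and (4). ∎
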